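# The Price of Dual Tracking: Near-Tight Complexity of Distributionally Robust Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust multi-objective optimization (DR-MOO) attaches one scalar dual variable to each of $m$ objectives. Yang et al. (2026) find an $\epsilon$-Pareto-stationary point in $O(\epsilon^{-4})$ rounds, where a round evaluates one fresh sample of every objective. We determine how far this can be improved. If the optimal dual variables were known, averaging over objectives would reduce the cost to $O(\epsilon^{-4}/m+\epsilon^{-2})$. We prove that unknown dual variables stop this speedup at $\epsilon^{-3}$. For the $\chi^2$-divergence and every $m\le\mathrm{poly}(1/\epsilon)$, any randomized algorithm needs $\epsilon^{-3+o(1)}$ rounds, even if it reuses samples and chooses its preference vector freely. We also give a single-loop method that needs $O(\epsilon^{-4}/m+\epsilon^{-3})$ rounds and evaluates each sample once. A second lower bound shows that both terms are optimal for such methods, up to subpolynomial factors.

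## 1 Introduction

Multi-objective optimization (MOO) trains one model against several criteria. To protect each criterion from its own distribution shift, Yang et al. (2026) proposed DR-MOO:
$$
\min_{\theta\in\mathbf R^n}\Phi(\theta)=[\phi^1(\theta),\dots,\phi^m(\theta)],\qquad 
\phi^i(\theta)=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}\ell^i(\theta;\xi)-\lambda D_f(\mathbb Q\,|\,\mathbb P^i)\big\}.
$$
The gradient of $\phi^i$ depends on an optimal dual variable that moves with $\theta$. Their double-loop multi-gradient descent algorithm (MGDA) tracks these variables with $O(\epsilon^{-8})$ samples per objective. Their Double-Clip MGDA needs $O(\epsilon^{-4})$.

Both methods sample all $m$ objectives at every step, yet neither guarantee benefits from this. In ordinary MOO the benefit is large. A stationary point of the average objective is Pareto stationary, and averaging divides the gradient variance by $m$. Hence $O(\epsilon^{-2})$ samples per objective suffice once $m\ge\epsilon^{-2}$. In DR-MOO, however, each dual variable is determined by the distribution of a single objective. This leads to our question:

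- *Can the objectives share the cost of dual tracking, or does it impose a limit that additional objectives cannot remove?*

We show that there is such a limit, and we find its exponent.

**Our Contributions**

1. We give a single-loop method with complexity $O(\epsilon^{-4}/m+\epsilon^{-3})$ under the assumptions of Yang et al. It spends only $O(\epsilon^{-3})$ rounds on the dual variables and never evaluates a sample twice.
2. Our main result is a lower bound of $\epsilon^{-3+o(1)}$ rounds for every polynomial $m$. It allows sample reuse, different query points for different objectives, and any preference vector. For $m\ge\epsilon^{-2}$, it separates DR-MOO from ordinary MOO by a factor $\epsilon^{-1+o(1)}$.
3. We prove a lower bound of $\widetilde\Omega(\epsilon^{-4}/m)$ when each sample is evaluated once. The optimal complexity in that model is therefore $\epsilon^{-4}/m+\epsilon^{-3}$, up to a factor $\epsilon^{-o(1)}$.

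## 2 Related Works

**Nonconvex DRO and MOO.** For one robust objective, Jin et al. (2021) obtain $O(\epsilon^{-4})$. Zhang et al. (2025) obtain $O(\epsilon^{-3})$ by evaluating each sample at two points, and Zhuo et al. (2026) obtain that rate for generalized-smooth MOO. These rates do not improve with $m$. Our dual estimator combines the recursion of SPIDER (Fang et al., 2018) with the linearized correction used in compositional optimization (Chen et al., 2021).

**Lower bounds.** Levy et al. (2020) and Li (2026) prove lower bounds for convex DRO and for estimating robust risks. For stationarity, Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Copying such an instance $m$ times divides the bound on rounds by $m$. The exponent $3$ is thus familiar for $m=1$. What is new here is that it persists for large $m$.

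**Techniques we borrow.** Our sequence of stages follows the chain constructions of Carmon et al. (2020). Hiding a sign vector in weakly biased samples, behind a gate, is the idea of the dense weak hiding instance of Peng et al., presented in Zhou (2026, Appendix D). Moment matching is standard for nonsmooth functionals (Lepski et al., 1999) and for populations of coins (Tian et al., 2017). Our matching distributions are Prouhet's classical digit-sum classes.

## 3 Distributionally Robust MOO

We use the dual form
$$
\phi^i(\theta)=\min_{\eta\in\mathbf R}\mathcal L^i(\theta,\eta),\qquad 
\mathcal L^i(\theta,\eta)=\lambda\,\mathbb E_{\mathbb P^i}f^*\Big(\frac{\ell^i(\theta;\xi)-\eta}{\lambda}\Big)+\eta ,
$$
and the conditions of Yang et al. (2026).

**Assumption 3.1.** For every $i\in[m]$:

- Each $\ell^i(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth.
- The variance of $\ell^i(\theta;\xi)$ is at most $\kappa^2$ at every $\theta$.
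- The conjugate $f^*$ is $M$-smooth, and the minimum over $\eta$ is attained.
- The initial point satisfies $\mathcal L^i(\theta_0,\eta_0^i)-\inf\mathcal L^i\le\Delta$.

Write $\psi=(f^*)'\ge0$, and let $\mathcal W$ be the probability simplex.

**Definition 3.2.** A point $\theta$ is $\epsilon$-Pareto stationary if $\|\nabla\Phi(\theta)w\|\le\epsilon$ for some $w\in\mathcal W$.

We use the following inequality from Lemma 5.1 of Yang et al. (2026). For all $\theta$, $\eta$ and $w\in\mathcal W$,
$$
\|\nabla\Phi(\theta)w\|\le\Big\|\sum_iw^i\nabla_\theta\mathcal L^i(\theta,\eta^i)\Big\|+G\sum_iw^i|\partial_\eta\mathcal L^i(\theta,\eta^i)|.\tag{1}
$$

### 3.1 Sampling Rounds

In one **round**, an algorithm chooses, for each $i$, a point and a fresh or previously used sample of $\mathbb P^i$. It receives the value and gradient of that sample's loss at that point. Samples are independent, also across objectives, and are seen only through these responses. The responses determine the stochastic gradients of $\mathcal L^i$ at every $\eta$.

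An algorithm is **single-use** if it evaluates each sample only once. Both algorithms of Yang et al. are single-use, and their sample complexities count rounds.

**Remark 3.3 (Known dual variables).** Suppose the optimal $\eta^{i,*}(\theta)$ were supplied for free. Then $\psi((\ell^i-\eta^{i,*})/\lambda)\nabla\ell^i$ is unbiased for $\nabla\phi^i$, with second moment at most $G^2(1+M^2\kappa^2/\lambda^2)$. Each $\phi^i$ satisfies the descent inequality with constant $L+G^2M/\lambda$ (Yang et al., 2026). SGD on $\frac1m\sum_i\phi^i$ then needs $O(\epsilon^{-2})$ steps of $\lceil1/(m\epsilon^2)\rceil$ rounds each (Ghadimi and Lan, 2013). The total is $O(\epsilon^{-4}/m+\epsilon^{-2})$. The same bound holds for ordinary MOO.

## 4 Transported Dual Tracking

**Algorithm 1.** Given an integer $p$, set $\gamma=1/p$ and $B=\lceil p^2/m\rceil+p$. Every mean below uses fresh samples evaluated at $\theta_t$, and $0/0=0$. For $t=0,\dots,p^2-1$:

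1. If $p$ divides $t$, reset each $Z_t^i$ to the mean of $1-\psi((\ell^i-\eta_t^i)/\lambda)$ over $p^2$ samples.
2. Let $X_t$ be the mean of $\psi((\ell^i-\eta^i_t)/\lambda)\nabla\ell^i$ over all $i$, with $B$ samples per objective.
3. Set $\theta_{t+1}=\theta_t-\gamma X_t/\|X_t\|$ and $\eta^i_{t+1}=\eta^i_t-\gamma\,\mathrm{sign}(Z^i_t)$.
4. Let $Z^i_{t+1}$ be $Z^i_t$ minus the mean, over $p$ samples, of
$$
\psi\Big(\frac{\ell^i+\langle\nabla\ell^i,\theta_{t+1}-\theta_t\rangle-\eta^i_{t+1}}\lambda\Big)-\psi\Big(\frac{\ell^i-\eta^i_t}\lambda\Big).
$$

Output $\theta_t$ for a uniformly random $t<p^2$.

The method treats its two estimators differently.

- **Pooled primal gradient.** The estimator $X_t$ uses all objectives, so its batch size shrinks with $m$.
- **Transported dual gradient.** The estimator $Z_t^i$ uses objective $i$ alone. Linearizing the loss carries it to the next iterate without a second evaluation.

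### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence of Algorithm 1).** Let Assumption 3.1 hold and $\epsilon\in(0,1)$. Take $p=\lceil C/\epsilon\rceil$, where $C$ is large enough in terms of $G,L,M,\kappa,\lambda,\Delta$. With probability at least $3/4$, Algorithm 1 outputs an $\epsilon$-Pareto-stationary point. It uses $O(\epsilon^{-4}/m+\epsilon^{-3})$ rounds.

The proof is in Appendix D. We show next that the gap between this bound and Remark 3.3 is unavoidable.

## 5 The Price of Dual Tracking

Our lower bounds use the $\chi^2$-divergence, for which $f^*(t)=\frac14(t+2)_+^2-1$. Let $\mathfrak I_m$ be the class of its $m$-objective instances, in any dimension, that satisfy Assumption 3.1 with
$$
G=L=1,\quad\kappa=2,\quad\lambda=\tfrac12,\quad\Delta=13,\quad(\theta_0,\eta_0)=0 .
$$

### 5.1 Complexity Analysis

Define
$$
\mathfrak l=\log\log(16m/\epsilon),\qquad \Xi=\exp\big(\mathfrak l+\sqrt{\mathfrak l\log m}\big).
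$$
For $m\le\mathrm{poly}(1/\epsilon)$, we have $\Xi=\epsilon^{-o(1)}$.

**Theorem 5.1 (Dual tracking cannot be shared).** There is a numerical constant $C$ such that the following holds for all $m\ge1$ and $\epsilon\in(0,1)$. Suppose a randomized algorithm uses $N$ rounds, where
$$
1\le N\le\epsilon^{-3}\,\Xi^{-C}.
$$
Then on some instance in $\mathfrak I_m$, its output is $\epsilon$-Pareto stationary with probability at most $1/4$.

**Theorem 5.2 (Single-use samples).** For single-use algorithms, the same conclusion holds whenever $1\le N\le\epsilon^{-4}m^{-1}\log^{-C}(16m/\epsilon)$.

**Corollary 5.3.** Let $m\le\mathrm{poly}(1/\epsilon)$. Up to a factor $\epsilon^{-o(1)}$, the optimal number of rounds on $\mathfrak I_m$ is
$$
\epsilon^{-4}/m+\epsilon^{-3}\quad\text{for single-use algorithms},\qquad\epsilon^{-3}\quad\text{with sample reuse}.
$$

The upper bound with reuse follows by running the $O(\epsilon^{-3})$ method of Zhang et al. (2025) on one objective.

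The instance for Theorem 5.1 has about $1/\epsilon$ stages. Each stage has a block of coordinates, called *keys*, and each key has a secret sign. To pass the stage, the algorithm must guess logarithmically many signs without an error, which takes about $\epsilon^{-2}$ rounds. Two ideas make this work for large $m$.

- **Signs stored in a dual variable.** The kink of $\psi$ lets us make $\nabla\phi^i$ a periodic function of the bias of a coin. The secret signs select a residue class for that bias. Different classes have the same low-order moments, so pooling short runs of flips from polynomially many objectives reveals almost nothing.
- **Hardness for every preference.** One scalar can store only a few signs, which could be guessed by concentrating $w$. We therefore give each objective its own small set of shared keys, together with private keys hidden by ordinary noise. A concentrated preference activates many private keys. A spread preference activates many shared keys.

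The proofs are in Appendices E–G.

## 6 Conclusion

We determined the round complexity of DR-MOO in $m$ and $\epsilon$, up to subpolynomial factors. The $O(\epsilon^{-4})$ guarantee of Double-Clip MGDA can be improved by a factor $\min\{m,1/\epsilon\}$ without reusing samples. For polynomially many objectives, no algorithm improves the exponent below $3$. The dual variables are the cause, since revealing them lowers the exponent to $2$ when $m\ge\epsilon^{-2}$.

## References

- Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199.
- Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.*, 184.
- Chen, T., Sun, Y., and Yin, W. (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 69.
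- Fang, C., Li, C. J., Lin, Z., and Zhang, T. (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, S. and Lan, G. (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 23.
- Jin, J., Zhang, B., Wang, H., and Wang, L. (2021). Non-convex distributionally robust optimization: Non-asymptotic analysis. *NeurIPS*.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 113.
- Levy, D., Carmon, Y., Duchi, J., and Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *NeurIPS*.
- Li, Y. (2026). Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855.
- Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
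- Yang, Y., Zhuo, F., Chen, Z., Huang, H., and Zhou, Y. (2026). From dual tracking to clipping: Provably faster distributionally robust multi-objective optimization. arXiv:2605.05660.
- Zhang, Q., Zhou, Y., Khan, S., Prater-Bennette, A., Shen, L., and Zou, S. (2025). Revisiting large-scale non-convex distributionally robust optimization. *ICLR*.
- Zhou, Q. (2026). Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.
- Zhuo, F., Yang, Y., and Zhou, Y. (2026). ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134.

# Appendix

## A Limitations and Future Work

Our bounds count rounds. They force $m\epsilon^{-3+o(1)}$ evaluations on methods that sample all objectives equally, as the MGDA methods of Yang et al. do. A method that ignores most objectives can use fewer evaluations, though it cannot use fewer rounds.

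We do not optimize the dependence on $\lambda$ or on the confidence level, and we do not know whether the factor $\Xi^C$ is necessary. Theorem 5.1 uses the kink in $\psi$ for $\chi^2$, so it leaves analytic conjugates open.

## B Comparison with Closely Related Works

| Result | Sample use | Rounds |
|---|---|---|
| Double-loop MGDA (Yang et al., 2026) | single | $O(\epsilon^{-8})$ |
| Double-Clip MGDA (Yang et al., 2026) | single | $O(\epsilon^{-4})$ |
| Zhang et al. (2025), on one objective | reuse | $O(\epsilon^{-3})$ |
| SGD with optimal duals supplied | single | $O(\epsilon^{-4}/m+\epsilon^{-2})$ |
| Theorem 4.1 | single | $O(\epsilon^{-4}/m+\epsilon^{-3})$ |
| Theorem 5.1, for polynomial $m$ | either | $\ge\epsilon^{-3+o(1)}$ |
| Theorem 5.2 | single | $\widetilde\Omega(\epsilon^{-4}/m)$ |

## C Notation and Building Blocks

Outside Appendix D, the symbols $C,C_0,C_1,C_2$ and $O(\cdot)$ refer to numerical constants. Second derivatives are understood almost everywhere. Put $\tau=\lceil C_0\log(16m/\epsilon)\rceil$ with $C_0$ large.

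Let $\chi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then
$$
0\le\chi'\le\tfrac32,\qquad|\chi''|\le6,\qquad(\chi')^2\le36\min\{\chi,1-\chi\}.
$$
Let $\mathrm{Hub}_R(v)=v^2/2$ for $|v|\le R$, and $R|v|-R^2/2$ otherwise. Define
$$
\mathrm{ramp}(x)=2\int_{-\infty}^x\chi(v+2)\,\chi(2\tau+1-v)\,dv\ \in[0,10\tau].
$$
Its derivative is nonnegative, equals $2$ on $[-1,2\tau]$, and vanishes outside $[-2,2\tau+1]$. Hence
$$
\mathrm{Hub}_1'(x)-\mathrm{ramp}'(x)\le-1\qquad\text{for }x\le2\tau.\tag{2}
$$

**Lemma C.1 (Selecting the first unfinished stage).** Let $q_1,\dots,q_T$ be $[0,1]$-valued, $H$-smooth functions of disjoint blocks, with $\|\nabla q_t\|^2\le36(1-q_t)$. Put
$$
\pi_t=(1-q_t)\prod_{k<t}q_k.\tag{3}
$$
Then $\sum_t\pi_t\le1$ and $\sum_t|\partial\pi_t/\partial q_k|\le2$. Along any unit direction, $\sum_t|\pi_t'|\le12$ and $\sum_t|\pi_t''|\le2H+102$.

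*Proof.* Consider independent trials with success probabilities $q_t$. Then $\pi_t$ is the probability that the first failure occurs at $t$.

Fix $\alpha_t\in[-1,1]$ and let $F=\sum_t\alpha_t\pi_t$. This function is multilinear in $q$, with
$$
|\partial_{q_k}F|\le2\prod_{l<k}q_l,\qquad|\partial_{q_j}\partial_{q_k}F|\le2\prod_{l<k,\,l\ne j}q_l\quad(j<k).
$$
Thus $\|\nabla F\|^2\le144\sum_k\pi_k\le144$. The diagonal blocks of $\nabla^2F$ have norm at most $2H$. The remaining blocks have total squared Frobenius norm at most
$$
8\cdot36^2\sum_{j<k}(1-q_j)(1-q_k)\prod_{l<k,\,l\ne j}q_l\le8\cdot36^2,
$$
because each summand is the probability that the first two failures occur at $j$ and $k$. Choosing each $\alpha_t$ as the sign of the relevant derivative gives the claims. ∎

**Lemma C.2 (Hidden residues).** Let $I$ be the sum of $\tau$ independent uniform variables on $\{0,\dots,R-1\}$. Let $K=\tau R$, and let $N_0\ge1$ satisfy $N_0K^2h^2\le1/4$. Given $I$, draw $N_0$ independent signs of mean $hI$. Conditioning on any value of $I\bmod R$ changes the law of these signs by at most $2^{-\tau}$ in total variation.

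*Proof.* The residue is independent of any $\tau-1$ of the summands. Expanding $I^k$ into monomials shows that conditioning preserves $\mathbb EI^k$ for $k<\tau$.

Relative to fair signs, the law has density $\sum_{S\subseteq[N_0]}h^{|S|}\mathbb E[I^{|S|}]\prod_{j\in S}x_j$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$
\sum_{k\ge\tau}\binom{N_0}k(Kh)^{2k}\le\tfrac43\,4^{-\tau}.
$$
Total variation is at most half the $L^2$ distance. ∎

## D Convergence of Algorithm 1

*Proof of Theorem 4.1.* Constants here depend only on $G,L,M,\kappa,\lambda,\Delta$. Write
$$
\bar{\mathcal L}_t=\frac1m\sum_i\mathcal L^i(\theta_t,\eta_t^i),\qquad u_t^i=\partial_\eta\mathcal L^i(\theta_t,\eta_t^i),\qquad\bar u_t=\frac1m\sum_i|u_t^i|,
$$
and let $Y_t$ be the $\theta$-gradient of $\bar{\mathcal L}_t$. The random weight $\psi((\ell^i-\eta^i_t)/\lambda)$ has mean $1-u_t^i$ and standard deviation at most $M\kappa/\lambda$.

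**Estimation errors.** Conditionally on the iterate, independence gives
$$
\mathbb E\|X_t-Y_t\|\le\frac G{m\sqrt B}\Big(\sum_i\big(1+M\kappa/\lambda+|u^i_t|\big)^2\Big)^{1/2}\le O(\gamma)+\frac{G\bar u_t}{\sqrt B}.
$$
At a reset, the error of $Z_t^i$ has standard deviation $O(\gamma)$. Each summand in step 4 is bounded by $M(G+1)\gamma/\lambda$. By smoothness of the loss, its conditional mean differs from $u_t^i-u^i_{t+1}$ by at most $ML\gamma^2/(2\lambda)$.

Over at most $p$ steps, the biases sum to $O(\gamma)$ and the martingale variances sum to $O(\gamma^2)$. Hence $\mathbb E|Z_t^i-u_t^i|=O(\gamma)$.

**Descent.** Smoothness of $f^*$ and $\ell^i$, together with $\psi\ge0$, gives
$$
\bar{\mathcal L}_{t+1}\le\bar{\mathcal L}_t+\langle Y_t,\theta_{t+1}-\theta_t\rangle+\frac1m\sum_iu_t^i(\eta^i_{t+1}-\eta^i_t)+\frac{L\gamma^2}2(1+\bar u_t)+\frac{M(G+1)^2\gamma^2}{2\lambda}.
$$
Apply $\langle Y,X/\|X\|\rangle\ge\|Y\|-2\|X-Y\|$ to the primal step and to each dual step. For large $p$ we have $2G/\sqrt B+L\gamma/2\le1/2$, so
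$$
\mathbb E\bar{\mathcal L}_{t+1}\le\mathbb E\bar{\mathcal L}_t-\gamma\,\mathbb E\big[\|Y_t\|+\bar u_t/2\big]+O(\gamma^2).
$$
Sum over the $\gamma^{-2}$ steps, and apply (1) with uniform $w$. The output satisfies $\mathbb E\|\nabla\Phi(\theta_t)w\|=O(\gamma)\le\epsilon/4$, and Markov's inequality gives the success probability. The number of rounds is $p^2(B+p)+p^3$. ∎

## E The Hard Instance and Its Properties

### E.1 Construction

**Parameters.** Take $C_1$ large, and let $C_2$ be the constant of Lemma E.1. Set
$$
r=1+\big\lfloor\sqrt{\log m/\log\tau}\big\rfloor,\qquad D=r\lceil m^{1/r}\rceil,\qquad K=\tau2^r,\qquad A=C_1KD\tau^{r+2},
$$
$$
s=4C_2A^2\epsilon,\qquad h=As,\qquad\Lambda=A^2s,\qquad T=\lfloor1/\Lambda\rfloor,\qquad N_0=\lfloor1/(4K^2h^2)\rfloor .
$$
Then $r\le\tau$ and $A\le\Xi^{O(1)}$. We assume $A^3s\le1$, since otherwise Theorem 5.1 is vacuous for large $C$. It follows that $TN_0=\Omega(A^{-12}\epsilon^{-3})$ and $TN_0\le\epsilon^{-3}$.

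**Keys and secrets.** There are $D$ shared keys. Objective $i$ receives an $r$-element set $S_i$ of them. We choose these sets distinct, which is possible because $\binom Dr\ge m$. Objective $i$ also has its own set $P_i$ of $\tau$ private keys.

The variable is $\theta=(y,z)$. For each stage $t\in[T]$, the block $y_t$ has one coordinate per key, and $z_t\in\mathbf R^\tau$ records progress through the stage. Draw independent uniform signs $b_{t,a}$ and $c_{t,a}$ for their coordinates, and write
$$
u_{t,a}=b_{t,a}y_{t,a}/s,\qquad x_{t,a}=c_{t,a}z_{t,a}/s.
$$

**Gate.** Define
$$
g_t=\chi\Big(\sum_a\chi(u_{t,a}-2)-\tau+1\Big)\Big[1-\chi\Big(\sum_a\chi(-u_{t,a}-1)\Big)\Big].
$$
This function is nondecreasing in each $u_{t,a}$ and has two further properties.

- **(G1)** If $g_t>0$, at least $\tau$ keys have $|y_{t,a}|>2s$, and every such key has $\mathrm{sign}(y_{t,a})=b_{t,a}$.
- **(G2)** If all $u_{t,a}\ge-1$ and at least $\tau$ keys have $u_{t,a}\ge3$, then $g_t=1$.

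**Progress.** Let $\rho_t=\big(\sum_a(c_{t,a}z_{t,a})^{-1}\big)^{-1}$ if all $x_{t,a}>0$, and let $\rho_t=0$ otherwise. This function is continuous. Where it is positive, the numbers $\rho_t/|z_{t,a}|$ sum to one, and $c_{t,a}\partial\rho_t/\partial z_{t,a}=(\rho_t/z_{t,a})^2$. Differentiating once more and using Cauchy–Schwarz gives
$$
\|\nabla\rho_t\|\le1,\qquad\|\nabla^2\rho_t\|\le2/\rho_t,\qquad\langle\nabla\rho_t,c_t/\sqrt\tau\rangle\ge\tau^{-3/2}.\tag{4}
$$
Put $q_t=\chi(\rho_t-1)$, and define $\pi$ by (3). Also put
$$
\mathrm{slide}(\rho)=\int_0^\rho\chi(v/s-1)\,\chi(3-v)\,dv .
$$
This vanishes for $\rho\le s$, has slope $1$ on $[2s,2]$, and is at most $3$.

**Common part.** With $\mathcal B=\{y:\|y\|_\infty\le4s\}$, let
$$
V=\mathrm{Hub}_1(\|y\|)+A^2\,\mathrm{Hub}_1(\mathrm{dist}(y,\mathcal B))+\sum_t\Big[s^2\sum_a\big(\mathrm{Hub}_1(x_{t,a})-g_t\,\mathrm{ramp}(x_{t,a})\big)-\Lambda\,\mathrm{slide}(\rho_t)\Big].
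$$

**Knots.** Set $v_K=Kh$ and $v_k=v_{k+1}-h/(2-k/K)$ for $0\le k<K$. The knots lie in $[0,Kh]$, and their gaps lie in $[h/2,h]$. The function
$$
J(e)=e-\frac1K\sum_{k=1}^K(v_k-e)_+
$$
has slope $2-k/K$ on $(v_k,v_{k+1})$. Therefore $J(v_k)=kh$ for all $k$.

Fix a bijection $\beta$ from the residues modulo $2^r$ to $\{\pm1\}^r$. Linearly interpolate the values $-h\beta(j)$ at $v_j$ for $j<K$, and the value $0$ on $[v_K,\infty)$. Let $\Gamma_k\in[-8,8]^r$ be the jump in slope at $v_k$. Then
$$
\sum_{k=1}^K\Gamma_k\,(v_k-v_j)_+=-h\,\beta(j)\qquad(0\le j<K).\tag{5}
$$
For objective $i$, we index the coordinates of $\beta$ and $\Gamma_k$ by $S_i$.

**Distributions.** Given $b$, draw $I_{i,t}$ independently for each $(i,t)$. Its law is that of $I$ in Lemma C.2 with $R=2^r$, conditioned on
$$
\beta(I_{i,t})=(b_{t,a})_{a\in S_i}.
$$
In particular $0\le I_{i,t}<K$. The instance is determined by $(b,c,I)$.

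A sample of $\mathbb P^i$ consists of a type and a family of signs, all independent. The type is $0$ with probability $1/2$, and is $k\in[K]$ with probability $1/(2K)$ each. For each stage $t$, the signs have means
$$
\mathbb E\zeta_{t,0}=hI_{i,t},\qquad\mathbb E\zeta_{t,a}=-hb_{t,a}\quad(a\in P_i).
$$

**Losses.** Let $\sigma$ be the odd function with $\sigma'(v)=\chi(2-A|v|)$. Thus $\sigma(v)=v$ for $|v|\le1/A$, and $|\sigma(v)|\le\min\{|v|,2/A\}$. Define
$$
\ell^i=V-\tfrac14\|\pi\|^2+\begin{cases}2+\Upsilon&\text{for type }0,\\ \tilde v_k&\text{for type }k\ge1,\end{cases}
$$
where
$$
\Upsilon=\sum_t\pi_t\Big(\zeta_{t,0}+\sum_{a\in P_i}\zeta_{t,a}\,\sigma(y_{t,a})\Big),\qquad 
\tilde v_k=v_k+\sum_t\pi_t\sum_{a\in S_i}\Gamma_{k,a}\,\sigma(y_{t,a}).
$$

### E.2 Relevant Properties of $\phi^i$

**Lemma E.1 (Regularity).** Every sample loss is $C_2A^2$-Lipschitz and $C_2A^2$-smooth, for a numerical constant $C_2$. The loss variance is at most $4$, and the initial gap is at most $13$.

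*Proof.* The first two terms of $V$ have gradients and Hessians of norm at most $1$ and $A^2$, respectively.

Wherever a factor of $g_t$ is not locally constant, its inner sum is at most $\tau$. Since $(\chi')^2\le36\chi$, the gradient and Hessian of $g_t$ in $u_t$ are $O(\sqrt\tau)$ and $O(\tau)$. By (4), each stage term of $V$ therefore has gradient $O(\Lambda)$ and Hessian $O(\tau^3+\Lambda/s)=O(A^2)$. These terms use disjoint blocks, and $\sqrt T\Lambda\le1$.

By (4), Lemma C.1 applies with $H=9$. The coefficients of $\pi_t$ in $\Upsilon$ and $\tilde v_k$ are $O(1)$, with gradients $O(\sqrt\tau)$ and Hessians $O(A)$. The product rule then bounds the first two derivatives of $\Upsilon$, $\tilde v_k$ and $\|\pi\|^2$ by $O(A)$.

The sample-dependent part of the loss lies in $[-\frac12,\frac72]$, which gives the variance bound. Finally, $V\ge-T(10\tau^2s^2+3\Lambda)\ge-4$, so $\mathcal L^i\ge\mathbb E\ell^i\ge-5$. Since $\ell^i(0;\xi)\le3$, we have $\mathcal L^i(0,0)\le8$. ∎

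**Lemma E.2 (The robust objectives).** We have $\phi^i=V+\frac32+W^i(\pi,y)$ for a differentiable function $W^i$. With $\omega=\max_{t,a}|\sigma(y_{t,a})|$:

1. $\|\nabla_yW^i\|\le C\tau^2(Kh+\omega)$.
2. If $\|y\|_\infty\le5s$, then $|\partial W^i/\partial\pi_t|\le3Kh$ for all $t$.
3. If also $\pi_t=1$, then $b_{t,a}\,\partial W^i/\partial y_{t,a}\le-h/(4K)$ for $a\in S_i\cup P_i$. This derivative is zero for all other keys.

*Proof.* Substitute $e=\eta-1-V+\frac14\|\pi\|^2$, and let
$$
\nu=\mathbb E\Upsilon=h\sum_t\pi_t\Big(I_{i,t}-\sum_{a\in P_i}b_{t,a}\,\sigma(y_{t,a})\Big).
$$
For $\lambda=\frac12$ we have $\lambda f^*(v/\lambda)=\frac12(1+v)_+^2-\frac12$. Since $2+\Upsilon\ge\frac12$, for every $e\le\frac12$,
$$
\mathcal L^i=V+\frac32+\nu+\frac{\operatorname{Var}\Upsilon-\|\pi\|^2}4+\Big[\frac{(\nu-e)^2}4+\frac1{4K}\sum_k(\tilde v_k-e)_+^2\Big].\tag{6}
$$
Independence of the signs gives
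$$
\operatorname{Var}\Upsilon-\|\pi\|^2=\sum_t\pi_t^2\Big((1-h^2)\sum_{a\in P_i}\sigma(y_{t,a})^2-h^2I_{i,t}^2\Big).
$$
The bracket in (6) has a unique minimizer $e^*$, determined by
$$
e^*-\frac1K\sum_k(\tilde v_k-e^*)_+=\nu.\tag{7}
$$
It lies between $\nu$ and $\max\{\nu,\tilde v_1,\dots,\tilde v_K\}$. Hence $|\nu|$, $|\tilde v_k|$ and $|e^*|$ are all at most $E:=2Kh+8r\omega\le1/10$. By convexity, $e^*$ minimizes $\mathcal L^i$ globally. Evaluating (6) at $e^*$ defines $W^i$.

The minimized bracket has derivative $(\nu-e^*)/2$ in $\nu$ and $(\tilde v_k-e^*)_+/(2K)$ in $\tilde v_k$. The first is at most $E$ in absolute value, and the others sum to at most $E$.

*Part 1.* The derivative in $y_{t,a}$ has absolute value at most $\pi_t(2h+\omega)$ for $a\in P_i$, and at most $8\pi_tE$ for $a\in S_i$. Sum over $t$ and these keys.

*Part 2.* The derivative has absolute value at most
$$
2Kh(1+E)+\tfrac12(25\tau s^2+K^2h^2)+40rsE\le3Kh.
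$$

*Part 3.* Here $\sigma$ acts as the identity. For $a\in P_i$, the signed derivative is at most $-h(1-E)+5s/2\le-h/2$.

For $a\in S_i$, write $I=I_{i,t}$. We have $|\tilde v_k-v_k|\le40rs$ and $|\nu-hI|\le s$, so (7) gives $|J(e^*)-J(v_I)|\le41rs$. Since $J$ has slope at least $1$, it follows that $|e^*-v_I|\le41rs$. By (5),
$$
b_{t,a}\frac{\partial W^i}{\partial y_{t,a}}=\frac{b_{t,a}}{2K}\sum_k\Gamma_{k,a}(\tilde v_k-e^*)_+\le\frac{-h+648Krs}{2K}\le-\frac h{4K}.\qquad∎
$$

**Lemma E.3 (Every preference activates many keys).** For $w\in\mathcal W$, let $\mu_a=\sum_{i:\,a\in S_i\cup P_i}w^i$. At least $\tau$ keys satisfy $\mu_a\ge1/(2D\tau^r)$.

*Proof.* If some $w^i\ge1/(2\tau^r)$, take the keys in $P_i$.

Otherwise, let $\mathcal H$ be the set of shared keys with $\mu_a\ge1/(2D)$, and suppose that $|\mathcal H|<\tau$. The sets $S_i$ are distinct, so at most $\tau^r$ of them lie inside $\mathcal H$. Those objectives have total weight less than $1/2$. Every other objective has a shared key outside $\mathcal H$, so the others have total weight at most $D/(2D)=1/2$. This contradicts $\sum_iw^i=1$. ∎

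**Lemma E.4 (No early Pareto-stationary point).** If $\rho_t<2$ for some $t$, then $\|\nabla\Phi(\theta)w\|\ge s$ for every $w\in\mathcal W$.

*Proof.* Let $t$ be the first such stage. We find a unit direction along which $\sum_iw^i\phi^i$ has derivative at least $s$ in absolute value. Each case assumes that the earlier ones fail.

*Case 1: $\mathrm{dist}(y,\mathcal B)\ge s$.* Let $\delta=\min\{1,\mathrm{dist}(y,\mathcal B)\}$, and move $y$ directly away from its projection on $\mathcal B$. Only coordinates with $|u_{k,a}|>4$ change, so all gates stay constant. The first two terms of $V$ contribute at least $A^2\delta$. Since $Kh+\omega\le(KA+5)\delta$, Lemma E.2(1) bounds the contribution of each $W^i$ by $A^2\delta/2$. The derivative is at least $A^2\delta/2\ge s$.

From now on $\|y\|_\infty\le5s$.

*Case 2: $\rho_t\ge2s$.* Move $z_t$ along $c_t/\sqrt\tau$, and let $\rho'\ge\tau^{-3/2}$ be the derivative of $\rho_t$. The Huber terms contribute at most $s\sqrt\tau$, the ramp terms at most $0$, and the slide term $-\Lambda\rho'$. By Lemmas C.1 and E.2(2), each $W^i$ contributes at most $9Kh\rho'$. The total is at most $-s$.

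From now on $q_t$ vanishes near $\theta$, and $\pi_t=1$.

*Case 3: $g_t=1$.* Since $\rho_t<2s$, some $x_{t,a}<2\tau$. Move $z_{t,a}$ in the direction $c_{t,a}$. The slide term does not increase, so (2) gives a derivative of at most $-s$.

*Case 4: $\|y\|>1$.* Move along $y/\|y\|$. The first two terms of $V$ contribute at least $1$. The gates contribute $O(\tau^{5/2}s\sqrt T)$, and each $W^i$ contributes $O(\tau^2Kh)$. Both quantities are below $1/4$.

In the last two cases, we move one coordinate $y_{t,a}$ in the direction $b_{t,a}$. The first term of $V$ contributes $su_{t,a}$. The gate term contributes at most $0$, and so does the distance term when $u_{t,a}\le4$.

*Case 5: some $u_{t,a}<-1$.* By Lemma E.2(3), the derivative for this key is at most $-s$.

*Case 6: all $u_{t,a}\ge-1$.* Since $g_t<1$, (G2) shows that fewer than $\tau$ keys have $u_{t,a}\ge3$. By Lemma E.3, some key has $u_{t,a}<3$ and $\mu_a\ge1/(2D\tau^r)$. By Lemma E.2(3), its derivative is at most
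$$
3s-\frac h{8KD\tau^r}\le-s.\qquad∎
$$

## F Proof of Theorem 5.1

Replace each loss by $\theta\mapsto\ell^i(\theta/(C_2A^2);\xi)$. By Lemma E.1, the resulting instance lies in $\mathfrak I_m$, and the bound $s$ of Lemma E.4 becomes $4\epsilon$. We continue in the unscaled coordinates.

Count the output as a query in round $N+1$. For large $C$, we have $N+1\le TN_0$.

Say that a point *hits* stage $t$ if $g_t>0$ or $\rho_t>0$. Let $H_t$ be the first round that contains such a query, with $H_0=0$. At a point that does not hit stage $t$, the functions $g_t$, $\mathrm{slide}(\rho_t)$ and $q_t$ vanish together with their gradients. Given the sample, the response there does not depend on $(b_t,c_t)$. It also does not involve the sample's signs for later stages.

We claim that, for every $t$,
$$
\Pr\big(H_t\le\min\{H_{t-1}+N_0,\ N+1\}\big)\le\frac1{4T}.\tag{8}
$$

**Part I: Reduction to a table.** Condition on the algorithm's seed, all sample types, and all secrets and sample signs of the other stages.

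No response before round $H_{t-1}$ involves stage-$t$ signs. Given $(b_t,I_{i,t})$, the stage-$t$ sign vectors of objective $i$ are i.i.d. We may therefore deal them from an i.i.d. list, in the order in which samples are first evaluated from round $H_{t-1}$ onward. Let $\mathcal D$ be the table of the first $N_0$ entries of each of the $m$ lists.

Simulate the algorithm with $g_t$ and $\rho_t$ replaced by zero. Stop once it submits the queries of round $\min\{H_{t-1}+N_0,N+1\}$, with $H_{t-1}$ measured in the simulation. This uses only $\mathcal D$ and produces at most $m(N+1)$ points. The simulated and real queries agree up to and including round $H_t$. So on the event in (8), one of the simulated points hits stage $t$.

**Part II: Guessing from the table.** Replace each $I_{i,t}$ by an unconditioned copy, independent of $b_t$. By Lemma C.2, this changes the law of $(b_t,c_t,\mathcal D)$ by at most $m2^{-\tau}$ in total variation.

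Under the new law, all signs in $(b_t,c_t)$ are independent given $\mathcal D$. The signs of the shared keys and of $c_t$ are uniform.

For a private key, let $\Sigma$ be the sum of its $N_0$ observed signs. Its posterior log-odds are at most $3h|\Sigma|$ in absolute value. Given its secret sign, $h|\mathbb E\Sigma|=N_0h^2\le1/16$, and Hoeffding's inequality gives
$$
\Pr\big(h|\Sigma-\mathbb E\Sigma|>\tfrac18\big)\le2e^{-K^2/32}\le2e^{-\tau^2/8}.
$$
Outside these $m\tau$ events, all log-odds are at most $9/16<\log2$. Each sign then takes either value with posterior probability at most $2/3$.

By (G1), a point determined by $\mathcal D$ has $g_t>0$ with probability at most $(2/3)^\tau$. It has $\rho_t>0$ with probability at most $2^{-\tau}$. The probability in (8) is therefore at most
$$
m2^{-\tau}+2m\tau e^{-\tau^2/8}+2m(N+1)(2/3)^\tau .
$$
Since $T$ and $N+1$ are at most $\epsilon^{-3}$, this is at most $1/(4T)$ for large $C_0$. This proves (8).

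**Part III: Conclusion.** With probability at least $3/4$, none of the $T$ events in (8) occurs. Induction then gives $H_T>\min\{TN_0,N+1\}=N+1$. The output has $\rho_T=0$, so by Lemma E.4 it is not $\epsilon$-Pareto stationary. Averaging over $(b,c,I)$ yields a fixed instance with the same failure probability bound. ∎

## G Proof of Theorem 5.2

All $m$ objectives are identical in this proof. It suffices to consider $N'=mN+1$ sequential single-use queries, the last of which is the output. Redefine
$$
A=1000\tau^2,\qquad s=4C_2A^2\epsilon,\qquad T=\lfloor(As)^{-2}\rfloor,
$$
increasing $C_2$ if necessary. As before, we may assume $A^3s\le1$.

**Part I: Construction.** Let $d$ be sufficiently large in terms of $m$ and $\epsilon$. The unit sphere of $\mathbf R^d$ contains a $1$-separated set of size at least $e^{d/8}$. Choose $T$ disjoint subsets of it, each of size $\lceil e^{d/10}\rceil$. Independently draw $b_t$ uniformly from the $t$-th subset and $c_t$ uniformly from $\{\pm1\}^\tau$.

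For $y\in\mathbf R^d$ and $z_t\in\mathbf R^\tau$, put $x_{t,a}=c_{t,a}z_{t,a}$ and
$$
g_t=\chi(2-8\|y-b_t\|),\qquad p_t=\prod_a\chi(x_{t,a}),\qquad q_t=\prod_a\chi(x_{t,a}-1).
$$
The gates $g_t$ have disjoint supports. The bound $(\chi')^2\le36(1-\chi)$ gives $\|\nabla q_t\|^2\le36(1-q_t)$, so Lemma C.1 applies with $H=O(\tau)$. With $\pi$ as in (3), define
$$
U_0=A\,\mathrm{Hub}_{10}(\|y\|)+\sum_t\Big[\sum_a\big(\mathrm{Hub}_1(x_{t,a})-(g_t+p_t)\,\mathrm{ramp}(x_{t,a})\big)-40Aq_t\Big],
$$
$$
U_1=-A\,\chi(2-\|y\|/10)\sum_t\pi_t\langle b_t,y\rangle .
$$
Then $|U_1|\le20A$, $\|\nabla_yU_1\|\le4A$, $|\partial U_1/\partial q_t|\le40A$ and $\|\nabla U_1\|=O(A)$.

Let $\theta=s(y,z)$ and $d'=d+\tau T+1\le2d$. A sample is $(\zeta_0,\zeta)\sim\mathcal N(0,\mathrm{Id}_{d'}/(36d'))$, conditioned to have norm at most $1/3$. Its loss is
$$
\ell=s^2U_0+\chi(2-\|\theta\|)\big(s^2U_1+\zeta_0+\langle\zeta,\theta\rangle\big).
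$$
By Lemma C.1 and $s\sqrt T\le1/A$, its gradient and Hessian in $\theta$ are bounded by $C_2A^2$.

We have $|\ell-\mathbb E\ell|\le1$, so the optimal dual variable is $\mathbb E\ell$ and $\phi=\mathbb E\ell+\frac12\operatorname{Var}\ell$. By isotropy, the variance term has gradient $O(1/d)$. Also $\mathbb E\ell\ge-1$ and $\mathcal L(0,0)\le1$. After the rescaling used in Appendix F, the instance lies in $\mathfrak I_m$.

**Part II: No early stationary point.** We claim that $\|\nabla\phi\|\ge s/2$ whenever some $q_t<1$. The variance term and the derivative of the cutoff $\chi(2-\|\theta\|)$ contribute at most $O(1/d)+30As^2\le s/2$. It therefore suffices to show that $\|\nabla U_0+\alpha\nabla U_1\|\ge1$, where $\alpha\in[0,1]$ is the value of that cutoff.

If $\|y\|\ge10$, the radial derivative in $y$ is at least $6A$. If some $|x_{k,a}|\ge2\tau+1$, the derivative in that coordinate is $\pm1$. Otherwise $\|\theta\|<1$, so $\alpha=1$. Let $t$ be the first stage with $q_t<1$.

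- Suppose $g_t=1$ or $q_t>0$. Then $g_t+p_t\ge1$. Choose $a$ with $x_{t,a}<2$. By (2) and $|\partial U_1/\partial q_t|\le40A$, the derivative in $x_{t,a}$ is at most $-1$.
- Otherwise $\pi_t=1$ and $\|y-b_t\|>1/8$. The $y$-gradient is $A(y-b_t)$ plus at most one gate term, whose norm is at most $120\tau^2$. The sum has norm at least $A/8-120\tau^2\ge1$.

After rescaling, the bound $s/2$ becomes $2\epsilon$.

**Part III: Information bound.** For large $d$, removing the conditioning from all $N'$ Gaussian samples changes probabilities by at most $1/16$. We remove it.

Until some query has $g_t+p_t>0$, the responses do not depend on $c_t$. Simulating with $g_t=p_t=q_t=0$ shows that the first such query has $p_t>0$ with probability at most $N'2^{-\tau}$. A successful output has $q_t=1$, and hence $p_t=1$, for all $t$. So, apart from an event of probability $TN'2^{-\tau}\le1/16$, success requires that every gate $g_t$ be positive at some query.

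Condition on $c$ and the algorithm's seed, and write $\hat U=s^2U_1$ as a function of $\theta$. Each response is determined by the query and two pieces of data:

- one bit, which says whether the unique candidate point within distance $1/4$ of $y$, if there is one, is among the $b_t$;
- when $\|\theta\|<2$, the vector $(\zeta_0,\zeta)+(\hat U-\langle\nabla\hat U,\theta\rangle,\nabla\hat U)$.

The shift in the second item has norm $O(As)$, and the Gaussian is fresh. By the chain rule, the mutual information between $b$ and all these data is at most $N'(\log2+CdA^2s^2)$.

If every gate is positive at some query, then $b$ lies in a list of at most $(N')^T$ tuples determined by the data. Fano's inequality for lists bounds the probability of this by
$$
\frac{N'(\log2+CdA^2s^2)+\log2}{T\,(d/10-\log N')}.
$$
For large $d$, this is at most $1/8$ whenever $N'$ is below a small constant multiple of $T/(As)^2=\Omega(A^{-12}\epsilon^{-4})$. The success probability is then at most $\frac1{16}+\frac1{16}+\frac18=\frac14$. Since $A=O(\log^2(16m/\epsilon))$, averaging over $(b,c)$ proves the theorem. ∎
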